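# Sharp convergence rates in an inverse Hill's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakhta, Ehrlacher and Gontier fit the first bands of a Hill's operator to given targets by least squares. Their existence theorem uses potentials bounded from below by $-B$, and their algorithms use trigonometric polynomials of degree $p$. We determine the cost of these two restrictions. For arbitrary square-integrable targets, the optimal $L^2$ error exceeds its infimum over all $H^{-1}$ potentials by $O(B^{-1})$ and $O(p^{-2})$ respectively. For one band the constants are universal, if $B$ is measured from the mean of the target. For several bands they may depend on the targets. Explicit examples show that neither exponent can be improved.

## 1 Introduction

This article quantifies the accuracy that is lost when the inverse band structure problem is solved over a restricted class of potentials. In this problem, one looks for a real periodic potential $V$ such that the lowest bands of $A^V=-\frac{d^2}{dx^2}+V$ are close to prescribed functions, which need not be the bands of any operator.

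Bakhta, Ehrlacher and Gontier [2] formulated it as a least-squares problem, whose natural setting is the periodic Sobolev space $H^{-1}$. For one band, they proved that a minimiser exists among the measures bounded from below by $-B$, when $B$ is large enough. Numerically, they minimise over trigonometric polynomials of degree $p$. Having no a priori rule for choosing $p$, they increase it adaptively. This leaves the following question: *how fast do the restricted problems approach the unrestricted one as $B$ and $p$ grow?*

Truncating the Fourier series of a nearly optimal potential gives no rate. Indeed, minimising sequences may be unbounded in $H^{-1}$, and oscillations of arbitrarily high frequency may change the first band by an amount of order one. We prove nevertheless that the first band of *every* Hill's operator lies within $Cp^{-2}$ of the first band of a trigonometric polynomial of degree $p$, with $C$ independent of the size and regularity of the potential. The corresponding rate in $B$ is $B^{-1}$. We also prove matching lower bounds, for instance for the targets $q^2/2$ and $q^4$. These apply to every potential in the restricted classes, so no optimisation algorithm can avoid them.

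Several earlier works are related to ours. Marchenko and Ostrovskii [12] parametrised periodic spectra by comb domains, and approximated a given potential by finite-gap ones by removing slits (see also [6]). We use a variant of their truncation. Effective masses were studied through these conformal maps in [9], and through the ground state transform in [10]. The quartic coefficient of the first band is known in homogenisation as the Burnett coefficient. Its sign was determined in [3], and it was optimised over two-phase media in [4, 1]. Our lower bounds rest on inequalities between this coefficient and the effective mass. To our knowledge, no rate in $p$ or $B$ was known for the problem of [2].

Section 2 collects the spectral facts that we use and states our results (Theorems 2.1 and 2.2). The proofs are in Section 3.

## 2 Band functions of Hill's operators, and main results

Potentials are real and $2\pi$-periodic. We write $\langle f\rangle$ for the mean of $f$ over a period. The letter $C$ denotes universal constants, which may change from line to line.

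### 2.1 Bands and ground state transform

For $V$ in the real periodic Sobolev space $H^{-1}_{\rm per,r}$, let $\varepsilon^V_{q,1}\le\varepsilon^V_{q,2}\le\cdots$ be the eigenvalues of $|-i\frac{d}{dx}+q|^2+V$ on $L^2_{\rm per}$, where $q\in[0,1/2]$. We set
$$\varepsilon_q^V:=\varepsilon^V_{q,1},\qquad \lambda^V_{q,m}:=\varepsilon^V_{q,m}-\varepsilon^V_0 .$$
If $V_n\to V$ in $H^{-1}_{\rm per}$, then each band converges uniformly ([8, Theorem 4.1], see [2, Proposition 3.1]). This will allow us to work with smooth potentials.

Let $V$ be smooth, and let $u=e^{\phi/2}$ be its positive periodic ground state. Then
$$V=\varepsilon_0^V+\tfrac12\phi''+\tfrac14(\phi')^2. \tag{2.1}$$
Conversely, any smooth periodic $\phi$ and any value of $\varepsilon^V_0$ define a potential by this formula.

For positive continuous periodic functions $a_+,a_-$, let $\lambda_{q,m}(a_+,a_-)$ be the $m$-th min-max value of
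$$\frac{\int_0^{2\pi}|f'|^2/a_-}{\int_0^{2\pi}a_+|f|^2},\qquad f\in H^1_{\rm loc}(\mathbb R),\quad f(x+2\pi)=e^{2i\pi q}f(x). \tag{2.2}$$
Writing Bloch waves as $uf$ gives
$$\lambda^V_{q,m}=\lambda_{q,m}(e^\phi,e^{-\phi})=:\lambda_{q,m}(\phi).$$
Multiplying $f$ by $e^{i(q'-q)x}$ in (2.2) shows that $q\mapsto(\lambda^V_{q,m})^{1/2}$ is $1$-Lipschitz. Finally, we define
$$L_V:=\big(\langle e^{\phi}\rangle\langle e^{-\phi}\rangle\big)^{1/2}\ge1 .$$
The ground state of a given potential is normalised so that $\langle e^{\phi}\rangle=\langle e^{-\phi}\rangle=L_V$.

### 2.2 The quasi-momentum

Let $V$ be smooth with $\varepsilon_0^V=0$, and let $\Delta(\lambda)$ be half the trace of its monodromy matrix. By Floquet theory and Hadamard's factorisation,
$$\Delta(\lambda^V_{q,m})=\cos2\pi q,\qquad \Delta(\lambda)=\prod_{m\ge1}\Big(1-\frac{\lambda}{\lambda^V_{1/4,m}}\Big). \tag{2.3}$$
For a bounded sequence $h=(h_j)_{j\geq1}$ of non-negative numbers, we introduce the comb domain
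$$\Omega(h):=\mathbb C_+\setminus\bigcup_{j\in\mathbb Z\setminus\{0\}}\big[\tfrac j2,\tfrac j2+ih_{|j|}\big].$$
We use four classical facts.

**(F1)** [12] There are a sequence $h$ and a conformal bijection $k_V:\mathbb C_+\to\Omega(h)$, continuous up to $\mathbb R$, such that
$$\Delta(z^2)=\cos2\pi k_V(z),\qquad k_V(-\bar z)=-\overline{k_V(z)},\qquad k_V(0)=0,\qquad \lim_{y\to\infty}\frac{k_V(iy)}{iy}=1.$$
The slits correspond to the spectral gaps. For $0<q<1/2$, the number $(\lambda^V_{q,m})^{1/2}$ is the preimage of the unique point of $(\frac{m-1}2,\frac m2)\cap(\pm q+\mathbb Z)$.

**(F2)** For $z>0$, $\operatorname{Re}k_V(z)$ is $\pi$ times the density of zeros of any non-trivial real solution of $-\psi''+V\psi=z^2\psi$. Moreover, $\operatorname{Im}k_V(z)$ is the largest exponential growth rate of the solutions.

**(F3)** [12, 7] Every finitely supported sequence $h\geq 0$ arises in (F1) from a smooth potential $U$ with $\varepsilon^U_0=0$. The trace formula expresses $U(x)$ as $\sum_j(\lambda_j^-+\lambda_j^+-2\mu_j(x))$, where $(\lambda_j^-,\lambda_j^+)$ are the gaps and $\mu_j(x)\in[\lambda_j^-,\lambda_j^+]$. Hence $\|U\|_\infty$ is at most the total length of the gaps.

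**(F4)** (Nevanlinna representation.) Let $F:\mathbb C_+\to\mathbb C_+$ be holomorphic, with $F(-\bar z)=-\overline{F(z)}$ and $F(iy)/(iy)\to1$. If $\operatorname{Im}F$ tends to $0$ at every point of $(-z_*,z_*)$, then there is a non-negative measure $\nu$ such that
$$F(z)=z\Big(1+\int_{[z_*,\infty)}\frac{d\nu(t)}{t^2-z^2}\Big).$$

### 2.3 Main results

Let $Y_p$ be the space of real trigonometric polynomials of degree at most $p$. Let $\mathcal V_B$ be the set of $V\in H^{-1}_{\rm per,r}$ such that $V+B$ is a non-negative measure. Given real targets $b=(b_1,\dots,b_M)\in L^2(0,1/2)^M$ and a set $\mathcal V$ of potentials, we define
$$\mathcal J_b(V):=\sum_{m=1}^M\int_0^{1/2}|b_m(q)-\varepsilon^V_{q,m}|^2\,dq,\qquad \mathcal E_b(\mathcal V):=\inf_{V\in\mathcal V}\mathcal J_b(V)^{1/2},$$
and $\mathcal E_b:=\mathcal E_b(H^{-1}_{\rm per,r})$. Mollification preserves $\mathcal V_B$, so the infima over $\mathcal V_B$ and $H^{-1}_{\rm per,r}$ may be restricted to smooth potentials.

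When $M=1$, we denote by $b^*$ the mean of $b$. By [2, Theorem 2.3], the infimum over $\mathcal V_B$ is then attained if $b$ is continuous and increasing and $B>1/4-b^*$.

**Theorem 2.1 (Upper bounds).**

*(i) There is a universal constant $C$ such that, for all $V\in H^{-1}_{\rm per,r}$ and all $p\ge1$,*
$$\inf_{W\in Y_p}\ \max_{q}|\varepsilon^W_q-\varepsilon_q^V|\le\frac{C}{p^2}. \tag{2.4}$$
*Moreover, for $M=1$, all $b\in L^2(0,1/2)$, all $p\geq1$ and all $B>1/4-b^*$,*
$$\mathcal E_b(Y_p)-\mathcal E_b\le\frac C{p^2},\qquad \mathcal E_b(\mathcal V_B)-\mathcal E_b\le\frac{C}{B+b^*}. \tag{2.5}$$

*(ii) For all $M\geq1$ and $b\in L^2(0,1/2)^M$, there is a constant $C_b$ such that, for $p$ and $B$ large enough,*
$$\mathcal E_b(Y_p)-\mathcal E_b\le\frac{C_b}{p^2},\qquad \mathcal E_b(\mathcal V_B)-\mathcal E_b\le\frac{C_b}{B}.$$

**Theorem 2.2 (Lower bounds).** *Let $M=1$, and let $b$ be a continuous convex function of $q^2$. Let $b^\flat(q)=c_0+cq^2$ be its orthogonal projection on ${\rm Span}\{1,q^2\}$ in $L^2(0,1/2)$, and assume that $0<c<1$. Then $\mathcal E_b=\|b-b^\flat\|_{L^2}$, and there is $\kappa_b>0$ such that, for $p$ and $B$ large enough,*
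$$\mathcal E_b(Y_p)-\mathcal E_b\ge\frac{\kappa_b}{p^2},\qquad \mathcal E_b(\mathcal V_B)-\mathcal E_b\ge\frac{\kappa_b}{B}. \tag{2.6}$$
*For any $M\ge1$ and $0<c<1$, the rescaled free bands $b_m(q)=c\,\varepsilon^{0}_{q,m}$ satisfy $\mathcal E_b=0$ and (2.6).*

For example, $b(q)=q^4$ gives $c=3/14$. Thus, to come within $\delta$ of the optimal error for one band, $O(\delta^{-1/2})$ Fourier modes always suffice, and this order is necessary for $q^4$.

Each theorem relies on a proposition about a single operator. In the first one, the size and the derivatives of $V$ play no role.

**Proposition 2.3.** *There is a universal constant $C_0\geq1$ with the following property. Let $V$ be smooth, let $E\ge1$, and let $p\in\mathbb N$ satisfy $p^2\ge C_0E$. Then there is $W\in Y_p$ such that $\varepsilon_0^W=\varepsilon_0^V$, $W\ge\varepsilon_0^V-C_0L_Vp^2$, and*
$$|\lambda^W_{q,m}-\lambda^V_{q,m}|\le\frac{C_0E}{p^2}\,\lambda^V_{q,m}\qquad\text{whenever}\quad L_V^2\lambda^V_{q,m}\le E.$$

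For the second one, we expand the first band of a smooth potential as
$$\varepsilon_q^V=\varepsilon_0^V+c_Vq^2-d_Vq^4+O(q^6).$$

**Proposition 2.4.** *Let $V$ be smooth.*

*(i) If $V\ge-B$, then $(B+\varepsilon_0^V)\,d_V\ge\frac14c_V(1-c_V)^2$.*

*(ii) If $V\in Y_p$ with $p\geq 1$, then $p^2d_V\ge\frac1{36}c_V^2(1-\sqrt{c_V})^2$.*

In other words, a potential in these classes cannot change the effective mass without making the band measurably non-parabolic. No bound on the amplitude of $V$ is assumed in (ii).

**Remark 2.5.** Our results concern exact bands and global infima. They do not address the Galerkin error or the convergence of descent methods. We do not know whether the constant $C_b$ can be chosen independently of $b$ when $M\ge2$.

## 3 Proof of Theorems 2.1 and 2.2 and of Propositions 2.3 and 2.4

### 3.1 Preliminary lemmas

In this subsection $V$ is smooth, $\varepsilon_0^V=0$ and $L=L_V$. For $z\neq0$, the function $\psi=uf$ solves $-\psi''+V\psi=z^2\psi$ if and only if, for some $g$,
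$$f'=ze^{-\phi}g,\qquad g'=-ze^{\phi}f. \tag{3.1}$$
Let $y$ be the periodic function with $y'=\sinh\phi$ and $\langle e^{-\phi}y\rangle=0$. Since $\langle y^2y'\rangle=0$, we may set
$$S:=\langle e^{-\phi}y^2\rangle=\langle e^{\phi}y^2\rangle\ge\langle y^2\rangle .$$
We begin with the shape of the first band. Formulas such as (3.2) are classical in homogenisation (compare [3, 4]).

**Lemma 3.1.** *For $s\in[0,1/4]$, let $\Lambda(s):=\lambda^V_{\sqrt s,1}$. On $[0,\Lambda(1/4))$, the inverse function of $\Lambda$ is a power series $G(\lambda)=\sum_{j\ge1}g_j\lambda^j$ with $g_j\ge0$. Moreover,*
$$c_V=\frac1{g_1}=\frac1{L^{2}},\qquad d_V=\frac{4S}{L^{5}}. \tag{3.2}$$
*The function $\Lambda$ is concave, $0\le\Lambda'\le L^{-2}$, and $-\Lambda''\ge d_V/2$ on $[0,1/16]$.*

*Proof.* By (F4) with $z_*^2=\Lambda(1/4)$, the function $k_V$ is an odd power series with non-negative coefficients for $|z|<z_*$. Since $G(z^2)=k_V(z)^2$, the first claim follows.

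The monodromy matrix of (3.1) is $I+2\pi Lz\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(z^2)$. For small $z$, there is therefore a Floquet solution $(f,g)$, analytic in $z$ and equal to $(1,i)$ at $z=0$. Its multiplier is $e^{2i\pi k_V(z)}$. The periodic function $\zeta=g/(if)$ satisfies
$$\zeta'=iz(e^\phi-e^{-\phi}\zeta^2),\qquad k_V(z)=z\langle e^{-\phi}\zeta\rangle .$$
Averaging the first equation gives $\langle e^{-\phi}\zeta^2\rangle=L$. Hence $\zeta=1+2izy+O(z^2)$, and
$$\frac{k_V(z)}z=L-\frac12\big\langle e^{-\phi}(\zeta-1)^2\big\rangle=L+2Sz^2+O(z^3).$$
Thus $g_1=L^2$ and $g_2=4LS$. Since $d_V=g_2/g_1^3$, this proves (3.2). As $G$ is convex and increasing, $\Lambda$ is concave and $0\le\Lambda'\le L^{-2}$.

Let now $0<q\le1/4$. The product in (2.3) gives $|\Delta'|\le|\Delta'(0)|=2\pi^2L^2$ on $[0,\lambda^V_{1/4,1}]$. Differentiating $\Delta(\Lambda(s))=\cos2\pi\sqrt s$, we get
$$\Lambda'(q^2)\ge\frac{\pi\sin(2\pi q)}{2\pi^2L^2q}\ge\frac{2}{\pi L^2}.$$
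Therefore $-\Lambda''=G''(\Lambda)(\Lambda')^3\ge16\pi^{-3}d_V\ge d_V/2$ on $[0,1/16]$. ∎

In particular,
$$0\le\lambda^V_{q,1}\le q^2/L_V^2. \tag{3.3}$$

**Lemma 3.2.** *For real $z$, it holds that $|\operatorname{Re}k_V(z)|+\operatorname{Im}k_V(z)\le3L|z|$.*

*Proof.* By symmetry, we may take $z>0$. Write a real solution of (3.1) as $(f,g)=r(\sin\theta,\cos\theta)$. Then
$$0<\theta'=z(e^{-\phi}\cos^2\theta+e^\phi\sin^2\theta)\le2z\cosh\phi,\qquad |r'/r|\le z\cosh\phi .$$
The result follows from (F2) and $\langle\cosh\phi\rangle=L$. ∎

The next lemma is a finite element estimate with mass lumping, in the spirit of the guaranteed eigenvalue bounds of [11]. For an interval $I=[x_0,x_1]$, we set
$$\mathcal D_I(a_+,a_-):=\Big(\int_Ia_+,\ \int_Ia_-,\ \int_Ia_+(x)\int_{x_0}^xa_-(x')\,dx'\,dx\Big).$$

**Lemma 3.3.** *Split $[0,2\pi]$ into finitely many intervals. Assume that, on each of them, $\mathcal D_I(a_+,a_-)=\mathcal D_I(\tilde a_+,\tilde a_-)$ and $\int_Ia_+\int_Ia_-\le\Theta$. Then, for all $0<q\le1/2$ and $m\ge1$,*
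$$\big|\lambda_{q,m}(a_+,a_-)^{-1}-\lambda_{q,m}(\tilde a_+,\tilde a_-)^{-1}\big|\le\Theta .$$

*Proof.* Since $q\ne0$, the numerator $Q(f)$ of (2.2) is the square of a Hilbert norm. Let $T$ be the compact embedding of this Hilbert space in $L^2(a_+dx)$. The numbers $\lambda_{q,m}^{-1}$ are the eigenvalues of $TT^*$.

On each interval $I=[x_0,x_1]$, set
$$\theta(x):=\frac{\int_{x_0}^xa_-}{\int_Ia_-},\qquad \Pi f:=(1-\theta)f(x_0)+\theta f(x_1).$$
Then $\Pi$ is a $Q$-orthogonal projector, and $Q(\Pi f)=\sum_I|f(x_1)-f(x_0)|^2/\int_Ia_-$. Since $f-\Pi f$ vanishes at both ends of $I$, the Cauchy-Schwarz inequality gives $\|T(1-\Pi)\|^2\le\Theta/4$.

We have $TT^*=T\Pi T^*+T(1-\Pi)T^*$. The eigenvalues of $TT^*$ are thus within $\Theta/4$ of those of the form $\int a_+|\Pi f|^2$ relative to $Q$ on the range of $\Pi$, completed by zeros. Next,
$$|\Pi f|^2=(1-\theta)|f(x_0)|^2+\theta|f(x_1)|^2-\theta(1-\theta)|f(x_1)-f(x_0)|^2 .$$
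Dropping the last term changes the form by at most $\frac\Theta4Q(\Pi f)$. Hence $\lambda_{q,m}^{-1}$ is within $\Theta/2$ of the $m$-th eigenvalue of a problem for the nodal values which depends only on $q$ and the triples $\mathcal D_I$. The same holds for the second pair, and the lemma follows. ∎

Lastly, we need a version for several bands of the flattening phenomenon found in [2, Proposition 2.4].

**Lemma 3.4.** *Let $(V_n)$ be smooth potentials with $L_{V_n}\to\infty$. If $\sup_{n,q}\lambda^{V_n}_{q,m}<\infty$, then $\partial_q\lambda^{V_n}_{q,m}\to0$ uniformly on $(0,1/2)$.*

*Proof.* Let $0<q<1/2$, and let $f$ be an eigenfunction of (2.2) for the simple eigenvalue $\lambda=\lambda_{q,m}(\phi)$, with $\int e^\phi|f|^2=1$. The current $j=e^\phi\operatorname{Im}(\bar ff')$ is constant, and $\partial_q\lambda=4\pi j$ by the Hellmann-Feynman theorem.

Assume that $j\ne0$. From $|j|\le e^\phi|f||f'|$ and $\int e^\phi|f'|^2=\lambda$, we get
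$$\int_0^{2\pi}|f'/f|\le\frac{\lambda}{|j|},\qquad \int_0^{2\pi}e^{-\phi}|f|^{-2}\le\frac{\lambda}{j^2}.$$
The first inequality gives $\max|f|\le e^{\lambda/|j|}\min|f|$. Multiplying the second one by $\int e^\phi|f|^2=1$, we obtain $(2\pi L)^2\le\lambda j^{-2}e^{2\lambda/|j|}$. If $\lambda$ stays bounded and $L\to\infty$, this forces $j\to0$ uniformly. ∎

### 3.2 Proof of Proposition 2.3

The proof has two steps. We first remove the high gaps of $V$, which multiplies the low bands by a nearly constant factor $\ell^2\ge1$. We then cancel this factor with one fast oscillation. Modulating this oscillation also corrects the errors made in passing to a trigonometric polynomial, provided they are small compared with $1-1/\ell$. The level of truncation is chosen to guarantee this.

**Lemma 3.5.** *Let $V$ be smooth, $E\ge1$ and $N\ge10\sqrt E$. There are a smooth periodic function $\phi_0$ and a number $\ell\in[1,L_V]$ such that*
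$$|\ell^{-2}\lambda_{q,m}(\phi_0)-\lambda^V_{q,m}|\le\frac{CE}{N^2}\lambda^V_{q,m}\qquad\text{whenever}\quad L_V^2\lambda^V_{q,m}\le E, \tag{3.4}$$
*and such that one of the following holds, with $\eta:=1-1/\ell$:*

*(a) $\ell=1$ and $\|\phi_0''\|_\infty\le CE$;*

*(b) $\ell>1$, $\|\phi_0'\|_\infty\le4N\sqrt\eta$ and $\|\phi_0''\|_\infty\le16N^2\eta$.*

*Proof.* We may assume that $\varepsilon_0^V=0$. Let $h$ be given by (F1). For $R\ge R_0:=6\sqrt E$, we set
$$h_j^R:=\min\{h_j,(R-j/2)_+\}.$$
Let $U_R$ be a potential associated with $h^R$ by (F3). Denote by $e^{\phi_R/2}$ its ground state and by $k_R$ its quasi-momentum.

*Bounds on $\phi_R$.* All slits of $\Omega(h^R)$ lie in the disc $|k|\le R$. By reflection, $k_R^{-1}$ extends to an odd univalent function on $|k|>R$, of the form $k+O(1/k)$. Consider
$$H(k):=k_R^{-1}(k)-k-R^2/k .$$
This function vanishes at infinity, and its imaginary part is non-negative on the boundary of $\{|k|>R\}\cap\mathbb C_+$. By the maximum principle, $\operatorname{Im}H\ge0$ in this domain. Thus $H$ is non-decreasing on $(R,\infty)$, hence non-positive there, and $k_R^{-1}(R+)\le2R$.

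All gaps of $U_R$ therefore lie in $[0,4R^2]$, and $|U_R|\le4R^2$ by (F3). The function $w=\phi_R'/2$ satisfies $w'+w^2=U_R$. Evaluating this equation at the extrema of $w$ gives $|w|\le2R$, and then $|w'|\le8R^2$. Hence
$$\|\phi_R'\|_\infty\le4R,\qquad\|\phi_R''\|_\infty\le16R^2. \tag{3.5}$$

*Comparison of the bands.* Since $\Omega(h)\subset\Omega(h^R)$, the map $F:=k_R^{-1}\circ k_V$ sends $\mathbb C_+$ into itself. Let $z_*:=R/(3L_V)$. By Lemma 3.2, $k_V$ maps $(-z_*,z_*)$ into $\partial\Omega(h^R)$, so (F4) applies to $F$. We saw in the proof of Lemma 3.1 that $k_V'(0)=L_V$. Consequently,
$$\ell_R:=F'(0)=1+\int\frac{d\nu(t)}{t^2}=\frac{L_V}{L_{U_R}}\in[1,L_V].$$
We set $\eta_R:=1-1/\ell_R$. If $0<z\le\sqrt E/L_V$, then $z\le z_*/2$, and
$$0\le\frac{F(z)}{\ell_Rz}-1=\frac1{\ell_R}\int\frac{z^2}{t^2-z^2}\,\frac{d\nu(t)}{t^2}\le\eta_R\frac{z^2}{z_*^2-z^2}\le12E\,\frac{\eta_R}{R^2}. \tag{3.6}$$
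If moreover $z^2=\lambda^V_{q,m}$, then $F(z)^2=\lambda_{q,m}(\phi_R)$. This follows from (F1) for $0<q<1/2$, and by continuity at the endpoints.

*Choice of $R$.* We claim that $R\mapsto\eta_R$ is continuous. The domains $\Omega(h^R)$, extended by reflection across $(-1/2,1/2)$, vary continuously in the sense of kernel convergence. The normalisation at infinity is locally uniform in $R$, since the area theorem gives $|k_R^{-1}(k)-k|\le R$ for $|k|\ge2R$. By Carathéodory's kernel theorem, $L_{U_R}=k_R'(0)$ is continuous, which proves the claim.

If $\eta_{R_0}\le R_0^2/N^2$, then $\ell_{R_0}-1\le CE/N^2$. We take $\phi_0=\phi_{R_0}$ and $\ell=1$. Then (3.5) and (3.6) give (a) and (3.4).

Otherwise, since $\eta_N<1$, there is $R\in(R_0,N)$ such that
$$\eta_R=R^2/N^2 .$$
We take $\phi_0=\phi_R$ and $\ell=\ell_R$. Then (3.5) is exactly (b), and (3.6) gives (3.4). ∎

We now recall Jackson's theorem in the following form [5, Chapter 7]. For each $r\geq1$, there is an operator $P_r$ of convolution with an even non-negative element of $Y_r$ of integral one, such that $\|P_rf-f\|_\infty\le Cr^{-2}\|f''\|_\infty$. It does not increase the supremum norm of any derivative.

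**Lemma 3.6.** *There are universal constants $\mu\in(0,1)$ and $K\in\mathbb N$ with the following property. Let $n\ge1$, $\delta=2\pi/n$, $\ell>1$ and $\eta=1-1/\ell$. Let $\phi_0$ be smooth and periodic, with*
$$\delta\|\phi_0'\|_\infty\le\mu\sqrt\eta,\qquad\delta^2\|\phi_0''\|_\infty\le\eta .$$
*Then there is $\phi\in Y_{2Kn}$ such that $\|\phi''\|_\infty\le C\ell n^2$ and*
$$\mathcal D_I(e^\phi,e^{-\phi})=\mathcal D_I(\ell e^{\phi_0},\ell e^{-\phi_0})\qquad\text{for every cell } I=[j\delta,(j+1)\delta]. \tag{3.7}$$

*Proof.* We take $\delta$ as the unit of length, so that functions are $n$-periodic and the cells are $[j,j+1]$. Until $\mu$ and $K$ are fixed, all constants are independent of them. We set
$$\omega:=2\pi K,\qquad P:=P_{Kn},\qquad\tau:=\eta\,(\mu^2+K^{-1}).$$
In these units, $\|Pf-f\|_\infty\le CK^{-2}\|f''\|_\infty$.

*The oscillation.* Let $I_0$ and $I_1$ be the modified Bessel functions. We define $\xi>0$ by $I_0(\xi)=\ell$, and set
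$$\gamma:=\frac{I_1(\xi)}{I_0(\xi)},\qquad\chi_\pm(x):=\ell^{-1}e^{\pm\xi\cos\omega x}-1 .$$
The functions $\chi_\pm$ and $\pm\chi_\pm\cos\omega x-\gamma$ are $1/K$-periodic with mean zero. Moreover,
$$C^{-1}\sqrt\eta\le\gamma\le C\sqrt\eta,\qquad\|\chi_\pm\|_{L^1(0,1)}\le C\sqrt\eta .$$
Indeed, $\sqrt\eta$, $\gamma$ and $\|\chi_\pm\|_{L^1}$ are positive continuous functions of $\xi$ alone, of exact order $\xi$ as $\xi\to0$. As $\xi\to\infty$, the first two tend to $1$ and the third is at most $2$.

*A family of trigonometric polynomials.* The differential of $\mathcal D:=\mathcal D_{[0,1]}$ at $(1,1)$ is
$$(v_+,v_-)\mapsto\Big(\int_0^1v_+,\ \int_0^1v_-,\ \int_0^1\big(xv_++(1-x)v_-\big)\Big).$$
It maps $C_c^\infty(0,1)^2$ onto $\mathbb R^3$, and we fix a linear right inverse. Let $t=(t_0,\dots,t_{n-1})$, with $t_j\in\mathbb R^3$, belong to the cube $[-\mu\eta,\mu\eta]^{3n}$. Applying the right inverse to $t_j$ on the $j$-th cell, we obtain smooth periodic functions $v_\pm$, linear in $t$, with $\|v_\pm\|_{C^2}\le C\mu\eta$. We define
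$$\psi:=\frac{v_+-v_-}2,\qquad\alpha:=\frac{P(v_++v_-)}{2\gamma},\qquad\sigma:=\omega^{-2}\big(\alpha\,(1-\cos\omega x)\big)'',$$
and
$$\phi_t:=P(\phi_0+\psi)+\xi\cos\omega x+\sigma .$$
In the original variable, $\phi_t\in Y_{2Kn}$. We record the estimates
$$\|\alpha\|_{C^2}+\|\sigma\|_\infty\le C\mu\sqrt\eta,\qquad\|\sigma-\alpha\cos\omega x\|_\infty\le C\frac{\sqrt\eta}K, \tag{3.8}$$
and, uniformly in $x$,
$$v_\pm=\pm\psi+\gamma\alpha+O(\tau),\qquad\phi_t=\phi_0+\xi\cos\omega x+\psi+\sigma+O(\tau). \tag{3.9}$$

*Estimate on one cell.* We translate the $j$-th cell to $[0,1]$, and subtract from both $\phi_0$ and $\phi_t$ the value of $\phi_0$ at its left end. This does not affect (3.7), and now $\|\phi_0\|_{C^1([0,1])}\le C\mu\sqrt\eta$. Let
$$a_\pm:=\ell^{-1}e^{\pm\phi_t},\qquad\bar a_\pm:=e^{\pm\phi_0}(1+v_\pm),\qquad\Phi_j(t):=\mathcal D(a_+,a_-)-\mathcal D(e^{\phi_0},e^{-\phi_0}).$$
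Condition (3.7) reads $\Phi_j(t)=0$. We claim that
$$|\Phi_j(t)-t_j|\le C\tau. \tag{3.10}$$
By the choice of $v_\pm$, we have $\mathcal D(\bar a_+,\bar a_-)-\mathcal D(e^{\phi_0},e^{-\phi_0})=t_j+O(\mu^2\eta)$. It remains to compare $\mathcal D(a_+,a_-)$ with $\mathcal D(\bar a_+,\bar a_-)$.

By (3.8) and (3.9),
$$a_\pm=e^{\pm\phi_0}(1+\chi_\pm)\big(1\pm\psi\pm\sigma+O(\tau)\big).$$
The function $1+\chi_\pm$ is positive with integral one. Therefore, up to an error $O(\tau)$ in $L^1(0,1)$,
$$\begin{aligned}a_\pm-\bar a_\pm={}&(\chi_\pm\pm\sigma)+\big[e^{\pm\phi_0}(1\pm\psi)-1\big]\chi_\pm\\&\pm\big[(e^{\pm\phi_0}-1)\alpha\big]\cos\omega x+\big[e^{\pm\phi_0}\alpha\big](\pm\chi_\pm\cos\omega x-\gamma).\end{aligned}$$
Each of the last three terms is a bracket multiplied by a $1/K$-periodic function of mean zero. In each case, the $C^1$ norm of the bracket times the $L^1$ norm of the periodic factor is $O(\eta)$. An integration by parts shows that the primitives of these terms, taken from $0$, are $O(\eta/K)$.

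The first term $\chi_\pm\pm\sigma$ has a primitive of size $O(\sqrt\eta/K)$, and it is *exactly* orthogonal to $1$ and $x$. Indeed, $\chi_\pm$ has mean zero and is symmetric about $1/2$, while $\sigma$ is the second derivative of a function with double zeros at $0$ and $1$.

The functions $X_\pm(x):=\int_0^x(a_\pm-\bar a_\pm)$ thus satisfy
$$|X_\pm(1)|+\Big|\int_0^1X_\pm\Big|\le C\tau,\qquad\|X_\pm\|_\infty\le C\Big(\tau+\frac{\sqrt\eta}K\Big). \tag{3.11}$$
The first two components of $\mathcal D(a_+,a_-)-\mathcal D(\bar a_+,\bar a_-)$ are $X_\pm(1)$. The third one equals
$$\int_0^1a_+X_-+X_+(1)\int_0^1\bar a_--\int_0^1\bar a_-X_+ .$$
It is $O(\tau)$ by (3.11), because $\|a_+-1\|_{L^1}+\|\bar a_--1\|_{L^1}\le C\sqrt\eta$. This proves (3.10).

*Conclusion.* With $C\geq1$ the constant in (3.10), we fix $\mu=1/(2C)$ and an integer $K\ge\mu^{-2}$. Then $C\tau\le\mu\eta$. The continuous map $t\mapsto(t_j-\Phi_j(t))_j$ sends the cube into itself. By Brouwer's theorem it has a fixed point $t$, and $\phi=\phi_t$ satisfies (3.7).

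Finally, Bernstein's inequality gives $\|\sigma''\|_\infty\le4\omega^2\|\sigma\|_\infty$, so that $\|\phi_t''\|_\infty\le C(1+\xi)$. This is at most $C\ell$, since $\ell=I_0(\xi)\ge1+\xi^2/4$. Returning to the original variable gives the stated bound. ∎

We can now prove Proposition 2.3. We set
$$n:=\lfloor p/(4K)\rfloor,\qquad\delta:=2\pi/n,\qquad N:=\mu/(4\delta).$$
If $C_0$ is large, then $n$ and $N$ are comparable to $p$, and $N\ge10\sqrt E$. Let $\phi_0$ and $\ell$ be given by Lemma 3.5. Consider $q>0$ and $m$ with $L_V^2\lambda^V_{q,m}\le E$, and write $\tilde\lambda:=\ell^{-2}\lambda_{q,m}(\phi_0)$.

In case (a), we take $\phi:=P_n\phi_0$. Then $\|\phi-\phi_0\|_\infty\le CE/p^2$, and comparing the quotients (2.2) gives
$$|\lambda_{q,m}(\phi)-\tilde\lambda|\le CEp^{-2}\tilde\lambda. \tag{3.12}$$

In case (b), the hypotheses of Lemma 3.6 hold, and we take the function $\phi$ that it provides. We have $\tilde\lambda=\lambda_{q,m}(\ell e^{\phi_0},\ell e^{-\phi_0})$, and $\phi_0$ oscillates by at most $1$ on each cell. Lemma 3.3 therefore applies with $\Theta=3\ell^2\delta^2$. By (3.4) and $\ell\le L_V$,
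$$\Theta\tilde\lambda\le Cp^{-2}L_V^2\lambda^V_{q,m}\le CEp^{-2}.$$
This is at most $1/2$ if $C_0$ is large, and (3.12) follows again.

In both cases, $\phi\in Y_{2Kn}$ and $\|\phi''\|_\infty\le CL_Vp^2$. The potential
$$W:=\varepsilon_0^V+\tfrac12\phi''+\tfrac14(\phi')^2$$
belongs to $Y_{4Kn}\subset Y_p$ and satisfies $W\ge\varepsilon_0^V-CL_Vp^2$. By (2.1), $\varepsilon_0^W=\varepsilon_0^V$ and $\lambda^W_{q,m}=\lambda_{q,m}(\phi)$. Combining (3.4) and (3.12) gives the estimate for $q>0$. Running the construction with $2E$ in place of $E$ extends it to $q=0$ by continuity. ∎

### 3.3 Proof of Theorem 2.1

*One band.* By density, it is enough to prove (2.4) for smooth $V$. If $p^2\ge C_0$, we apply Proposition 2.3 with $E=1$. By (3.3), it covers the whole first band, and
$$\max_q|\varepsilon_q^W-\varepsilon_q^V|\le\frac{C_0}{4L_V^2p^2}. \tag{3.13}$$
If $p^2<C_0$, the constant potential $W=\varepsilon_0^V$ gives an error at most $1/4\le C_0/(4p^2)$. This proves (2.4), and the first inequality in (2.5) follows.

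For the second one, let $V$ be smooth and $B>1/4-b^*$. Adding a constant to $V$ so that its first band has mean $b^*$ does not increase $\mathcal J_b(V)$. After this change, (3.3) gives $\varepsilon_0^V\ge b^*-1/12$, so that
$$B':=B+\varepsilon_0^V\ge\tfrac23(B+b^*).$$
If $B'\ge4C_0^2L_V$, we take $p:=\lfloor(B'/(C_0L_V))^{1/2}\rfloor$. Then $p^2\ge B'/(4C_0L_V)\ge C_0$. The potential $W$ belongs to $\mathcal V_B$, and the error in (3.13) is at most $C_0^2/B'$.

If $B'<4C_0^2L_V$, then $|\varepsilon_q^V-b^*|\le1/(4L_V^2)\le C_0^2/B'$. By [2, Proposition 2.4], every constant greater than or equal to $1/4-B$, and in particular $b^*$, is a uniform limit of first bands of potentials in $\mathcal V_B$.

In both cases $\mathcal E_b(\mathcal V_B)\le\mathcal J_b(V)^{1/2}+C/(B+b^*)$. Taking the infimum over $V$ proves (i).

*Several bands.* Let $(V_n)$ be a smooth minimising sequence for $\mathcal J_b$ in $H^{-1}_{\rm per,r}$. Its first $M$ bands are bounded in $L^2$. By (3.3), $\varepsilon_0^{V_n}$ is bounded. Since $(\lambda^{V_n}_{q,M})^{1/2}$ is $1$-Lipschitz, $\lambda^{V_n}_{q,M}$ is bounded uniformly in $n$ and $q$.

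Assume first that $L_{V_n}$ is bounded along a subsequence. Along it, Proposition 2.3 covers the first $M$ bands with a single value of $E$. For $p$ large, it gives $W_n\in Y_p$ such that
$$W_n\ge-C_bp^2,\qquad\mathcal J_b(W_n)^{1/2}\le\mathcal J_b(V_n)^{1/2}+C_bp^{-2}.$$
Letting $n\to\infty$ proves the estimate for $Y_p$. Choosing $p=\lfloor(B/C_b)^{1/2}\rfloor$ proves the one for $\mathcal V_B$.

Assume now that $L_{V_n}\to\infty$. By Lemma 3.4, up to a subsequence, the first $M$ bands converge uniformly to constants $\bar\varepsilon_1\le\dots\le\bar\varepsilon_M$. We show that these constants are also limits of bands of potentials in $Y_M$, and in $\mathcal V_B$ for $B$ large. This gives $\mathcal E_b(Y_p)=\mathcal E_b(\mathcal V_B)=\mathcal E_b$ for $p$ and $B$ large.

For $B$ large, one period contains $M$ disjoint closed intervals of lengths $\pi(B+\bar\varepsilon_m)^{-1/2}$. Consider the potential equal to $-B$ on these intervals and to $s$ elsewhere. As $s\to\infty$, by monotone convergence of forms, its bands increase to the Dirichlet eigenvalues $j^2(B+\bar\varepsilon_m)-B$, where $j\ge1$ and $1\le m\le M$. For $B$ large, the $M$ lowest ones are the $\bar\varepsilon_m$.

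For $Y_M$, let $U_s=s(1-\cos Mx)$. We use the standard description of deep wells [13]. As $s\to\infty$, the numbers $\lambda^{U_s}_{q,m}$ tend to $0$ for $m\le M$, and $\lambda^{U_s}_{q,M+1}\to\infty$. Moreover, the span of the first $M$ eigenfunctions has an orthonormal basis whose $m$-th element concentrates at the well $2\pi m/M$. Choose $Z\in Y_M$ with $Z(2\pi m/M)=\bar\varepsilon_m$. In this basis, the compression of $Z$ tends to ${\rm diag}(\bar\varepsilon_1,\dots,\bar\varepsilon_M)$. Since $Z$ is bounded and the gap diverges, the first $M$ bands of $U_s-\varepsilon_0^{U_s}+Z$ converge pointwise and boundedly to the $\bar\varepsilon_m$. ∎

### 3.4 Proof of Proposition 2.4

We use the notation $u,\phi,L,y,S$ of Section 3.1.

(i) Since $2y'=u^2-u^{-2}$ and $\langle u^2\rangle=L$, we have
$$L^2-1\le\langle u^4-1\rangle=2\langle u^2y'\rangle=-4\langle yuu'\rangle\le4S^{1/2}\langle(u')^2\rangle^{1/2}.$$
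By (3.2), this can be written as
$$d_V\,\frac{\langle(u')^2\rangle}{\langle u^2\rangle}\ge\frac{(L^2-1)^2}{4L^6}=\frac14c_V(1-c_V)^2. \tag{3.14}$$
If $V\ge-B$, then $\langle(u')^2\rangle=\langle(\varepsilon_0^V-V)u^2\rangle\le(B+\varepsilon_0^V)\langle u^2\rangle$, and (i) follows.

(ii) We may assume that $\varepsilon_0^V=0$. Then $\langle V\rangle=\frac14\langle(\phi')^2\rangle$ by (2.1). From the identity $\cosh\phi-1=\tanh(\phi/2)\sinh\phi$, we get
$$L-1=\langle y'\tanh(\phi/2)\rangle=-\Big\langle\frac{y\,\phi'}{2\cosh^2(\phi/2)}\Big\rangle\le S^{1/2}\langle V\rangle^{1/2}. \tag{3.15}$$
We now bound $\langle V\rangle$ in terms of $p$ and $L$. Let $t:=1/(4p)$, and let $\rho(x)$ be the minimum of $|V|$ on $[x-t,x+t]$. If $\rho(x)>0$, then $V$ has a constant sign on this interval.

- If $V\le-\rho(x)$ there, then $\rho(x)t^2\le\pi^2/4$ by Sturm's comparison theorem, because $u$ does not vanish.
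- If $V\ge\rho(x)$ there, the positive function $v(s)=u(x+s)+u(x-s)$ satisfies $v'(0)=0$ and $v''\ge\rho(x)v$ on $[0,t]$. Hence $v(t)\ge\rho(x)t^2u(x)$.

In all cases,
$$|V(x)|\le\frac1{t^2}\Big(\frac{\pi^2}4+\frac{u(x+t)+u(x-t)}{u(x)}\Big)+\int_{x-t}^{x+t}|V'| .$$
We average this inequality over $x$. The Cauchy-Schwarz inequality gives $\langle u(\cdot\pm t)/u\rangle\le L$, and Bernstein's inequality in $L^1$ [5, Chapter 4] gives $\langle|V'|\rangle\le p\langle|V|\rangle$. Therefore
$$\langle|V|\rangle\le16p^2\Big(\frac{\pi^2}4+2L\Big)+\frac12\langle|V|\rangle,$$
so that $\langle|V|\rangle\le144Lp^2$. Together with (3.15) and (3.2), this yields
$$d_V\ge\frac{(L-1)^2}{36L^6p^2}=\frac{c_V^2(1-\sqrt{c_V})^2}{36p^2}.\qquad∎$$

### 3.5 Proof of Theorem 2.2

*The rescaled free bands are limits of bands.* Let $\ell=c^{-1/2}$, let $I_0(\xi)=\ell$, and let $\phi=\xi\cos nx$. On each cell $I=[2\pi j/n,2\pi(j+1)/n]$, the functions $e^{\pm\phi}$ have mean $\ell$ and are symmetric about the midpoint. Hence $\mathcal D_I(e^\phi,e^{-\phi})=\mathcal D_I(\ell,\ell)$. By Lemma 3.3, $\lambda_{q,m}(\phi)\to c\,\varepsilon^0_{q,m}$ uniformly in $q$ as $n\to\infty$.

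This proves that $\mathcal E_b=0$ for the rescaled free bands. For these targets, (2.6) follows from the case $M=1$, $b(q)=cq^2$, by discarding the higher bands. From now on $M=1$. We set $r:=b-b^\flat$. Adding $c_0$ to the potentials just constructed shows that $\mathcal E_b\le\|r\|_{L^2}$.

*The excess cost controls $d_V$.* Let $V$ be smooth, and let $\Lambda$ be as in Lemma 3.1. Taylor's formula gives
$$\varepsilon_q^V=\varepsilon_0^V+c_Vq^2-\int_0^{1/4}(q^2-s)_+|\Lambda''(s)|\,ds .$$
Since $r$ is orthogonal to $1$ and $q^2$, we obtain
$$\mathcal J_b(V)=\|r\|_{L^2}^2+\|b^\flat-\varepsilon^V\|_{L^2}^2+2\int_0^{1/4}\Psi(s)|\Lambda''(s)|\,ds, \tag{3.16}$$
where $\Psi(s):=\int_0^{1/2}r(q)(q^2-s)_+\,dq$.

Suppose first that $r\ne0$. We claim that $\Psi>0$ on $(0,1/4)$. The function $s\mapsto r(\sqrt s)$ is convex, and it changes sign at least twice because of the two orthogonality relations. It is therefore negative on an interval $(s_1,s_2)$ with $0<s_1<s_2<1/4$, and positive outside $[s_1,s_2]$. Now $\Psi''(s)=r(\sqrt s)/(2\sqrt s)$, and both $\Psi$ and $\Psi'$ vanish at $0$ and $1/4$. Thus $\Psi$ is positive on $(0,s_1]$ and on $[s_2,1/4)$, and concave in between. This proves the claim. By Lemma 3.1, the last term of (3.16) is then at least $d_V\int_0^{1/16}\Psi$.

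Suppose next that $r=0$. Fix a non-negative $\vartheta\in C_c^\infty(0,1/16)$ of integral one. By Lemma 3.1 and two integrations by parts,
$$\frac{d_V}2\le-\int\vartheta\Lambda''=\int\vartheta''(s)\big(b^\flat(\sqrt s)-\varepsilon^V_{\sqrt s}\big)\,ds\le C\|b^\flat-\varepsilon^V\|_{L^2}.$$

In both cases, (3.16) shows that $\mathcal E_b=\|r\|_{L^2}$. It also gives a constant $\kappa>0$, depending only on $b$, such that for all smooth $V$,
$$\mathcal J_b(V)^{1/2}-\mathcal E_b\ge\kappa\min\{d_V,1\}. \tag{3.17}$$

*Behaviour of minimising sequences.* Let $(V_n)$ be smooth, with $\mathcal J_b(V_n)\to\mathcal E_b^2$. By (3.16), $\varepsilon^{V_n}\to b^\flat$ in $L^2$. The convergence is uniform, because first bands are $1$-Lipschitz by Lemma 3.1. In particular, $\varepsilon_0^{V_n}\to c_0$.

Let $G_n$ be the power series associated with $V_n$ by Lemma 3.1. For $n$ large, the function $\tilde G_n(\lambda):=G_n(\lambda)/\lambda$ is defined, convex and non-decreasing on $[0,c/5]$. It tends to $1/c$ at every point of $(0,c/5]$. Since
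$$2\tilde G_n(c/10)-\tilde G_n(c/5)\le\tilde G_n(0)=\frac1{c_{V_n}}\le\tilde G_n(c/10),$$
we conclude that $c_{V_n}\to c\in(0,1)$.

*Conclusion.* If the first inequality in (2.6) failed, there would be $p_n\to\infty$ and $V_n\in Y_{p_n}$ such that
$$p_n^2\big(\mathcal J_b(V_n)^{1/2}-\mathcal E_b\big)\to0 .$$
Then $c_{V_n}\to c$, so $\liminf p_n^2d_{V_n}>0$ by Proposition 2.4(ii). This contradicts (3.17).

If the second inequality failed, there would be $B_n\to\infty$ and smooth $V_n\ge-B_n$ such that $B_n(\mathcal J_b(V_n)^{1/2}-\mathcal E_b)\to0$. Since $c_{V_n}\to c$ and $\varepsilon_0^{V_n}\to c_0$, Proposition 2.4(i) gives $\liminf B_nd_{V_n}>0$. This again contradicts (3.17). ∎
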